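# Synthesizing Correlated Randomness using Moment-Matched Coset Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob observe correlated IID sequences and send one message each to Charles. He must produce a third sequence so that the three are close, in total variation, to IID samples of a target PMF. All three parties share common randomness of limited rate. For arbitrary finite alphabets, we derive an inner bound that contains the coset code bound and the unstructured code bound proved by Atif, Padakandla and Pradhan. Its test channels act on blocks and need not reproduce the target law: only the mean and a conditional covariance of the joint type are constrained.

We evaluate the bound for doubly symmetric binary sources with crossover probability $p$, when the output is obtained from their modulo-two sum through a fixed nontrivial channel with positive transition probabilities. For this family the bound determines the whole rate region to within $O(p)$ in each coordinate. At any fixed positive rate of common randomness, the optimal sum rate is $\Theta(p)$ as $p\to0$. The earlier single-letter bounds, and their two-layer combination, cannot go below $(2-o(1))\,p\ln(1/p)$.

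## I. Introduction

Distributed channel synthesis asks how much communication is needed to imitate a noisy channel whose inputs and output are held by different parties. In the scenario studied here, Alice holds $X_1^n$, Bob holds $X_2^n$, and they reach Charles over noiseless links of rates $R_1$ and $R_2$. The three parties share randomness at rate $C$. Charles must output $Y^n$ so that the triple is nearly IID with a given PMF $p_{X_1X_2Y}$.

Cuff [3] solved the problem with one encoder. For two encoders, Atif, Padakandla and Pradhan derived an inner bound from unstructured codes [2], and then one from coset codes [1], which brings the gain of Körner and Marton [4] to this setting. They also pointed out that the two can be combined by the layering of Ahlswede and Han [5]. The coset code bound has a quantum version [6], and the recent study [7] still describes the structured code bound as the best known there.

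These bounds use test channels that reproduce the target PMF exactly. We show that two moment conditions on a block test channel are enough. A shared random permutation removes everything about the output except its joint type. Charles can then give the joint type the right law by adjusting his output on a small fraction of samples that are sent uncoded. This leads to three results.

- Theorem 1 is an inner bound for every finite target PMF. It contains the bounds proved in [1] and [2] and their two-layer combination.
- Theorem 2 treats doubly symmetric binary sources with crossover probability $p$, where $Y$ is the output of a fixed nontrivial, strictly positive channel driven by $X_1\oplus X_2$. This includes the example of [1]. Up to $O(p)$ in each coordinate, each link needs rate $\kappa p\ln^+\frac1{p+C}$, with an explicit constant $\kappa<1$.
- Theorem 3 shows that on the same family the two-layer bound has least sum rate $(2+o(1))\,p\ln(1/p)$, whatever the value of $C$. For fixed $C>0$, the improvement is therefore by an unbounded factor.

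Several ingredients are borrowed. Binning follows Yassaee, Aref and Gohari [8], and our covering lemma is a variant of superposition soft covering [3]. Simulating a channel through its joint type is an idea from the reverse Shannon theorem [9], where a single encoder knows that type. In our setting no party knows it. Kurri, Ramachandran, Pillai and Prabhakaran [10] showed that randomness shared between the encoders can lower the rates. Parities of random groups of coordinates are a standard sketch for the difference of two strings [11]. Multi-letter parity auxiliaries were used for the lossless modulo-sum problem by Kakishima and Watanabe and by Tsujino and Watanabe (see [12]).

As we recall it, the journal version of [2] also combines the two kinds of code. We have not checked its inequalities. Our formal comparisons are with [1], the arXiv version of [2], and the two-layer region defined in Section III.

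## II. Preliminaries and Problem Statement

Alphabets are finite, and rates are in nats unless stated otherwise. We write $\|P-P'\|$ for total variation, $h$ for binary entropy, and $\ln^+=\max\{\ln,0\}$. Pairs are abbreviated as $X=(X_1,X_2)$, $U=(U_1,U_2)$ and $W=(W_1,W_2)$. Bold letters denote blocks of $k$ samples. The support of $p_{XY}$ is $\mathcal S$. The *count vector* of $(x^n,y^n)$ lists the number of occurrences of each pair $(x,y)$.

**Definition 1.** A code of length $n$ has a uniform common random variable $\mu$, independent of $X^n\sim p_X^n$. Encoder $j$ is a randomized map from $(X_j^n,\mu)$ to a message $M_j$, and the decoder is a randomized map from $(M_1,M_2,\mu)$ to $Y^n$. A triple $(R_1,R_2,C)$ is *achievable* if, for every $\epsilon>0$ and all large $n$, there is a code in which $\mu$ takes at most $e^{nC}$ values, $M_j$ takes at most $e^{n(R_j+\epsilon)}$ values, and
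$$\|P_{X^nY^n}-p^n_{XY}\|\le\epsilon .$$
The closure of the set of achievable triples is $\mathcal R_d$.

We use two standard facts about IID pairs $(A^b,S^b)$, as $b\to\infty$ with $\eta>0$ fixed. Here $\phi$ is drawn from a two-universal family, such as all functions or all linear maps, and errors are averaged over $\phi$.

- **(F1)** If the range of $\phi$ has size at most $e^{b(H(A|S)-\eta)}$, then $\phi(A^b)$ is asymptotically uniform and independent of $S^b$ in total variation [13].
- **(F2)** If its size is at least $e^{b(H(A|S)+\eta)}$, then $A^b$ is recoverable from $(\phi(A^b),S^b)$ with vanishing error probability. Likewise, two sources are recoverable from independent uniform binnings whose rates satisfy the Slepian–Wolf inequalities, conditioned on the side information, strictly [14], [8].

## III. Distributed Soft Covering using Moment-Matched Codes

### A. Soft Covering with Three Keys

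The following lemma will reduce the randomness used by a protocol. The key $K_0$ will be known to everyone, and $K_j$ to encoder $j$ and Charles.

**Lemma 1.** Let $K_0,K_1,K_2,O$ be finite random variables with $K_0,K_1,K_2$ independent. Let $\bar P$ be a PMF on the alphabet of $O$, and let $L_0,L_1,L_2$ be positive integers. For $J\subseteq\{1,2\}$, put $K_{0J}=(K_0,(K_j)_{j\in J})$ and $L_{0J}=L_0\prod_{j\in J}L_j$. Draw independent copies $K_0(l)$, $K_1(l,l_1)$, $K_2(l,l_2)$ for $l\le L_0$ and $l_j\le L_j$, and let
$$\hat P(o)=\frac1{L_0L_1L_2}\sum_{l,l_1,l_2}P\big(o\,|\,K_0(l),K_1(l,l_1),K_2(l,l_2)\big).$$
Suppose that, with probability at least $1-\epsilon$,
$$P(O|K_{0J})\le\gamma L_{0J}\bar P(O)\quad\text{for every }J.\tag{1}$$
Then $\mathbb E\|\hat P-P_O\|\le\epsilon+\sqrt\gamma$. If $L_0=1$ and (1) is assumed only for $J\ne\emptyset$, the same bound holds for $\mathbb E\|\hat P-P_{O|K_0=K_0(1)}\|$.

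*Proof.* See Appendix A.

### B. Main Result

**Definition 2.** A *test PMF of order $k$* is a PMF of the form
$$P=P_Q\;p_X^k\;P_{U_1W_1|Q\mathbf X_1}\;P_{U_2W_2|Q\mathbf X_2}\;P_{\mathbf Y|V},$$
where $W_1,W_2$ lie in a finite field $\mathbb F$, $Z=W_1\oplus W_2$ and $V=(Q,U,Z)$, which satisfies the following. For every real function $f$ of $(x,y)$, let $f^{(k)}$ be the sum of $f$ over the $k$ positions of $(\mathbf X,\mathbf Y)$. Then
$$\mathbb E f^{(k)}=k\,\mathbb E_{p_{XY}}f,\tag{M1}$$
$$\mathbb E\operatorname{Var}\big(f^{(k)}\,\big|\,V,\mathbf Y\big)\le k\operatorname{Var}_{p_{XY}}f.\tag{M2}$$

These conditions amount to one vector equality and one matrix inequality, whose dimensions do not grow with $k$. If $(\mathbf X,\mathbf Y)\sim p^k_{XY}$, both hold, the second by the law of total variance.

For a test PMF, define
$$\ell_j=H(Z|U,Q)-H(W_j|\mathbf X_j,U_j,Q),\qquad I_J=I\big((U_j,W_j)_{j\in J};\mathbf Y\,\big|\,\mathbf X,Q\big),$$
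$$\Delta=\mathbb E\ln\frac{P(\mathbf Y|\mathbf X,Q)}{p^k_{Y|X}(\mathbf Y|\mathbf X)}.$$
By (M1), every position of $(\mathbf X,\mathbf Y)$ lies in $\mathcal S$, so $0\le\Delta<\infty$.

**Theorem 1.** Let $p_{XY}$ be any PMF on finite alphabets, and let $P$ be a test PMF of order $k$. Let $\beta(P)$ be the set of triples $(R_1,R_2,C)$ for which there exist $\rho_1\le kR_1$ and $\rho_2\le kR_2$ with
$$\begin{aligned}
\rho_1&\ge I(\mathbf X_1;U_1|U_2,Q)+\ell_1,\\
\rho_2&\ge I(\mathbf X_2;U_2|U_1,Q)+\ell_2,\\
\rho_1+\rho_2&\ge I(\mathbf X;U|Q)+\ell_1+\ell_2,
\end{aligned}\tag{2}$$
and
$$kC+\sum_{j\in J}(kR_j-\rho_j)\ge\Delta+I_J\qquad\text{for every }J\subseteq\{1,2\}.\tag{3}$$
Every triple in $\beta(P)$ is achievable.

Let $\mathcal R^{(k)}$ be the closure of the union of $\beta(P)$ over test PMFs of order $k$, and let $\mathcal R_m$ be the closure of $\bigcup_k\mathcal R^{(k)}$. The theorem gives $\mathcal R_m\subseteq\mathcal R_d$.

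Define the *two-layer region* $\mathcal R_{\rm lay}\subseteq\mathcal R^{(1)}$ by allowing only test PMFs of order one in which $Q$ is independent of $(X,Y)$, so that $\Delta=0$. This region contains both earlier bounds, as we now check. Since $(U_1,W_1)$ and $(U_2,W_2)$ are independent given $(\mathbf X,Q)$, we always have
$$I_{\{1\}}+I_{\{2\}}\le I_{\{1,2\}}.\tag{4}$$

*The coset code bound.* Constant $U_1,U_2$ and $\rho_j=\ell_j$ give
$$R_j\ge\ell_j,\qquad R_j+C\ge\ell_j+I(W_j;Y|X,Q),\qquad R_1+R_2+C\ge\ell_1+\ell_2+I(W;Y|X,Q),$$
where $\ell_1=I(X_1;W_1|W_2,Q)+I(Z;W_2|Q)$, and symmetrically for $\ell_2$. This is Theorem 1 of [1] in the form established by its proof. In that proof the output is drawn from $(Q,Z)$, the variable $Q$ is used for time sharing, and the last constraint includes $I(W;Y|X,Q)$; compare [6, Theorem 1]. The printed statement omits these points and cannot be read literally. For the binary sources below, $Y=X_1$ and $W_j=X_j$ would give $R_1=R_2=h(p)$, although $R_1+R_2\ge\ln2$ is necessary.

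*The unstructured bound.* Take $W_1,W_2$ constant, and let $U_1,U_2$ be the auxiliaries of [2, Theorem 1], whose pairwise randomness rates are $C_1,C_2$. The inequalities there, with (4), show that the numbers $\min\{R_j,R_j+C_j-I_{\{j\}}\}$ satisfy (2). Lower them, preserving (2), until their sum is $I(X;U|Q)$. The resulting $\rho_1,\rho_2$ satisfy (3) with $C=C_1+C_2$.

### C. Noisy Sums of Binary Sources

Fix distinct, strictly positive PMFs $P_0,P_1$ on $\mathcal Y$. Let $X_1$ be a uniform bit, and let $B=X_1\oplus X_2$ be Bernoulli$(p)$ and independent of $X_1$. Given $X$, let $Y$ have law $P_B$. Put
$$\kappa=1-\min_y\frac{P_1(y)}{P_0(y)}\in(0,1),\qquad \tau=\|P_0-P_1\|,\qquad R^*(p,C)=\kappa p\ln^+\frac1{p+C}.$$

**Theorem 2.** For this family there is a constant $a$, depending only on $P_0,P_1$, such that for all $0<p\le\frac12$ and $C\ge0$:

1. $\big(R^*(p,C)+ap,\ R^*(p,C)+ap,\ C+ap\big)\in\mathcal R_m$.
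2. Every $(R_1,R_2,C)\in\mathcal R_d$ satisfies $R_j\ge\max\{R^*(p,C)-ap,\ \tau^2p/2\}$ for $j=1,2$.

In particular, as $p\to0$, the least sum rate in $\mathcal R_d$ is $\Theta(p)$ for each fixed $C>0$, and the least value of $R_1+R_2+C$ is $2\kappa p\ln(1/p)+O(p)$.

**Theorem 3.** For the same family, with $P_0,P_1$ fixed and $p\to0$:

1. The least sum rate in $\mathcal R_{\rm lay}$ at randomness rate $C$ is $(2+o(1))\,p\ln(1/p)$, uniformly in $C\ge0$.
2. The infimum of $R_1+R_2$ over all of $\mathcal R^{(1)}$ is $(2\tau+o(1))\,p\ln(1/p)$.

The proofs are in Appendices B and C. Theorem 3 allows all auxiliary alphabets and all finite fields. To first order, then, the earlier bounds do no better than lossless Körner–Marton coding. For fixed $C>0$, Theorem 1 lowers their sum rate by a factor of order $\ln(1/p)$. It also lowers $R_1+R_2+C$, the quantity compared in [1], by the optimal first-order factor $1/\kappa$.

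**Example 1.** Let $P_0,P_1$ form a binary symmetric channel with crossover probability $q\in(0,\frac12)$, as in [1]. Then $\kappa=(1-2q)/(1-q)$. Take $k=1$, $Q\sim\text{Bernoulli}(\kappa)$, constant $U_j$, and $W_j=QX_j$. Output $Y=1$ if $Z=1$, and a Bernoulli$(q)$ bit otherwise. This is a test PMF with $\ell_j=\kappa h(p)$, $I_J=0$ and $\Delta=\kappa p\,h(q)$. At $p=q=0.1$ it gives $R_1+R_2+C<0.876$ bits, against the value $0.9596$ reported in [1].

We do not claim that $\mathcal R_m=\mathcal R_d$ in general. Theorem 3 concerns single-letter regions, and not their multi-letter extensions. At exactly $C=0$, our results place the coefficient of $p\ln(1/p)$ in the optimal sum rate only between $2\kappa$ and $2$.

## IV. Proof of Distributed Soft Covering using Moment-Matched Codes

Fix a test PMF, a triple in $\beta(P)$ with its numbers $\rho_1,\rho_2$, and $\eta\in(0,1)$. We first build a protocol with generous keys $K_0,K_1,K_2$, and then shorten the keys with Lemma 1.

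Let $b=\lfloor(1-\eta)n/k\rfloor$ and $m=n-kb$. The key $K_0=(\pi,Q^b)$ consists of a uniform permutation $\pi$ of the $n$ positions and an independent IID sequence $Q^b$. The parties reorder the samples by $\pi$ and divide them into $b$ blocks of length $k$ and $m$ *reserved* samples. The reserved samples $\tilde X^m$ are sent uncoded.

### A. Encoders and Binning

Rates in this subsection are per block. Choose the following maps independently and uniformly at random.

- A binning $\phi_j$ of $U_j^b$ at rate $(H(U_j|\mathbf X_j,Q)-\eta)^+$.
- A binning $\psi_j$ of $U_j^b$ at rate $\rho_j-\ell_j+2\eta$.
- One matrix $G$ over $\mathbb F$, with $b$ columns and $\lceil b(H(Z|U,Q)+\eta)/\ln|\mathbb F|\rceil$ rows.

Let $G_j$ consist of the first $\lfloor b(H(W_j|\mathbf X_j,U_j,Q)-\eta)^+/\ln|\mathbb F|\rfloor$ rows of $G$. There are enough rows, because conditioning $Z$ further on $\mathbf X$ and the other summand shows that $\ell_j\ge0$.

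In the *ideal experiment* $\tilde P$, the blocks are IID according to the test PMF, and
$$K_j=\big(\phi_j(U_j^b),\,G_jW_j^b\big).$$
In the *protocol*, whose law we denote by $P$, the keys $K_1,K_2$ are uniform and independent of each other and of $(K_0,X^n)$. Encoder $j$ samples $(U_j^b,W_j^b)$ from its ideal conditional law given $(\mathbf X_j^b,Q^b,K_j)$, or arbitrarily where that law is undefined. Thus $K_j$ selects a coset in which $W_j^b$ must lie.

Encoder $j$ sends $\psi_j(U_j^b)$, the remaining coordinates of $GW_j^b$, and its reserved samples. Its rate per sample is at most $\rho_j/k+O(\eta)$.

### B. Decoder Mapping

Charles estimates $U^b$ from the four bin indices and $Q^b$. He adds the two syndromes to obtain $GZ^b$, and estimates $Z^b$. In the ideal experiment he is simply given $V^b$. He then draws $\mathbf Y^b$ through $P_{\mathbf Y|V}$, produces the reserved outputs by the next lemma, and undoes $\pi$.

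**Lemma 2 (Type correction).** Let $(\mathbf X_t,V_t,\mathbf Y_t)$, $t\le b$, be IID according to a test PMF, and let $\tilde X^m\sim p_X^m$ be independent of them. There is a randomized map from $(V^b,\mathbf Y^b,\tilde X^m)$ to $\tilde Y^m$ with two properties. All reserved pairs lie in $\mathcal S$. The law of the count vector of all $n$ pairs is within $o(1)$ of the multinomial law $\mathrm{Mult}(n,p_{XY})$ in total variation.

*Proof.* See Appendix A.

### C. Analysis of Total Variation

**Step 1: The ideal experiment reaches the target.** The reordered sequence of pairs is independent of $\pi$. Hence, under $\tilde P$, the sequence $(X^n,Y^n)$ is uniform given its count vector. The same holds under $p_{XY}^n$. The distance between the two laws therefore equals the distance between their count laws, and Lemma 2 gives
$$\|\tilde P_{X^nY^n}-p^n_{XY}\|\to0.\tag{5}$$

**Step 2: The protocol is close to the ideal experiment.** Apply (F1) to $G_jW_j^b$ given $(\mathbf X_j^b,U_j^b,Q^b)$, and to $\phi_j(U_j^b)$ given $(\mathbf X_j^b,Q^b)$. On average over the maps, the ideal $K_j$ is asymptotically uniform and independent of $(\mathbf X_j^b,Q^b)$. In both experiments the encoders act independently given $(K_0,X^n)$. Replacing the two ideal keys by uniform ones thus changes the joint law by $o(1)$.

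The total binning rate of $U_j^b$ is at least $\rho_j-\ell_j+H(U_j|\mathbf X_j,Q)+\eta$. By (2), these two rates and their sum strictly exceed $H(U_1|U_2,Q)$, $H(U_2|U_1,Q)$ and $H(U|Q)$, respectively. By (F2), first $U^b$ and then $Z^b$ are decoded with vanishing error probability. We may therefore fix the maps so that
$$\|P_{K_0K_1K_2X^nY^n}-\tilde P_{K_0K_1K_2X^nY^n}\|\to0.\tag{6}$$

**Step 3: The information carried by the keys.** We claim that there is a constant $c$, depending only on $p_{XY}$, such that for every $J$, with $P$-probability tending to one,
$$\frac1n\ln\frac{P(Y^n|X^n,K_{0J})}{p^n_{Y|X}(Y^n|X^n)}\le\frac{\Delta+I_J}{k}+c\eta.\tag{7}$$

Let $T=(U_j,W_j)_{j\in J}$. In the ideal experiment $K_{0J}$ is a function of $(K_0,T^b)$. By Markov's inequality, outside an event of $\tilde P$-probability at most $e^{-n\eta}$,
$$\tilde P(Y^n|X^n,K_{0J})\le e^{n\eta}\,\tilde P(Y^n|X^n,K_0,T^b)\le e^{n\eta}\prod_{t=1}^bP(\mathbf Y_t|\mathbf X_t,Q_t,T_t).$$
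The second inequality discards the conditional probability of the reserved outputs.

Let $p_{\min}$ be the least value of $p_{Y|X}$ on $\mathcal S$. Then
$$p^n_{Y|X}(Y^n|X^n)\ge p_{\min}^m\prod_{t=1}^bp^k_{Y|X}(\mathbf Y_t|\mathbf X_t).$$
The logarithm of the ratio of the two products is a sum of $b\le n/k$ IID terms with mean $\Delta+I_J\ge0$. Since $m/n\to\eta$, the law of large numbers proves (7) with $\tilde P$ in place of $P$.

To pass to the protocol, note that any two PMFs satisfy $P\{P>2P'\}\le2\|P-P'\|$. Apply this to the laws of $(K_{0J},X^n,Y^n)$, and with the roles reversed to the laws of $(K_{0J},X^n)$. By (6), with probability tending to one under either law,
$$P(Y^n|X^n,K_{0J})\le4\tilde P(Y^n|X^n,K_{0J}).$$
This proves (7).

### D. Rate Constraints

Put $s_j=kR_j-\rho_j\ge0$. From (3) and (4),
$$(I_{\{1\}}-s_1)^++(I_{\{2\}}-s_2)^+\le kC-\Delta.$$
Choose $c_j\ge(I_{\{j\}}-s_j)^+$ with $c_1+c_2=kC-\Delta$. Using (3) once more, we get $\sum_{j\in J}(c_j+s_j)\ge I_J$ for every $J$.

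Apply Lemma 1 to the protocol with $O=(X^n,Y^n)$, $\bar P=p^n_{XY}$, $\gamma=e^{-n\eta}$, and
$$L_0=\big\lceil e^{n(\Delta/k+(c+1)\eta)}\big\rceil,\qquad L_j=\big\lceil e^{nc_j/k}\big\rceil\big\lceil e^{ns_j/k}\big\rceil .$$
Since $X^n$ is independent of the keys, (7) implies (1) with probability tending to one. By (5) and (6), some fixed lists of keys give $\|\hat P-p^n_{XY}\|\to0$.

The law $\hat P$ is produced by the following code. The index $l$ comes from the common randomness. The index $l_j$ is a pair, corresponding to the two factors of $L_j$. Its first part comes from the common randomness, and its second part is drawn privately by encoder $j$ and sent to Charles. The parties run the protocol with the indexed keys. The rates are at most $R_j+O(\eta)$ and $C+O(\eta)$.

It remains to remove the excess in $C$. If $C>0$, use this code on a fraction $1-O(\eta)$ of the samples, send the others uncoded, and let Charles pass those through $p_{Y|X}$.

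If $C=0$, then $\Delta=c_1=c_2=0$, so $(\mathbf X,\mathbf Y)$ has law $p^k_{XY}$ and is independent of $Q$. Omit $\pi$, and draw the reserved outputs through $p_{Y|X}$. The ideal output now has law $p^n_{XY}$ and is independent of $K_0$, while Steps 2 and 3 are unchanged. The second assertion of Lemma 1, with $L_0=1$ and $L_j=\lceil e^{n(s_j/k+(c+1)\eta)}\rceil$, gives a code that uses only private indices.

Letting $\eta\to0$ completes the proof of Theorem 1. ∎

## Appendix A: Proof of Lemmas

### A. Proof of Lemma 1

Write $K=(K_0,K_1,K_2)$. Let $f(K,o)=P(o|K)$ when (1) holds at $(K,o)$, and let $f(K,o)=0$ otherwise. Let $\hat f(o)$ be the average of $f$ over the sampled triples. The discarded part $\hat P-\hat f$ is nonnegative and has expected total mass at most $\epsilon$. It therefore contributes at most $\epsilon$ to the expected distance.

Terms of $\hat f(o)$ with different $l$ are independent. Consider ordered pairs of terms with the same $l$ whose indices $l_j$ agree exactly for $j\in J$. They form a fraction at most $1/L_{0J}$ of all pairs. Their keys $K,K'$ are conditionally independent given $K_{0J}$, so
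$$\mathbb E[f(K,o)f(K',o)]\le\mathbb E[f(K,o)P(o|K_{0J})]\le\gamma L_{0J}\bar P(o)P_O(o).$$
Thus $\operatorname{Var}\hat f(o)\le4\gamma\bar P(o)P_O(o)$. By Cauchy–Schwarz, $\frac12\sum_o\sqrt{\operatorname{Var}\hat f(o)}\le\sqrt\gamma$.

For the second assertion, center at the conditional mean given $K_0(1)$. Pairs with $J=\emptyset$ are conditionally independent, and the same calculation bounds the expected conditional variance. ∎

### B. Proof of Lemma 2

Let $N_t\in\mathbb Z^{\mathcal S}$ be the count vector of block $t$, and let $\Sigma$ be the covariance matrix of $\mathrm{Mult}(1,p_{XY})$. Split
$$N_t-kp_{XY}=F_t+F'_t,\qquad F_t=\mathbb E[N_t|V_t,\mathbf Y_t]-kp_{XY}.$$
By (M1), $F_t$ and $F'_t$ are centered, and they are uncorrelated. Let $\Gamma=\operatorname{Cov}F'_t$. Condition (M2) says that $\Sigma'=k\Sigma-\Gamma$ is positive semidefinite.

Put $F=\sum_tF_t$ and $F'=\sum_tF'_t$. Charles knows $F$. We let him replace it by a fluctuation of covariance $b\Sigma'$ without changing the counts of $X$.

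*The shift.* Let $A$ be the linear map that sums a vector over $y$. Since $\mathbf X_t$ has IID entries, $\operatorname{Cov}(AN_t)=kA\Sigma A^{\mathsf T}$. Hence
$$\operatorname{Cov}(AF_t)=A\Sigma'A^{\mathsf T}=:M.$$
Let $\chi\sim\mathcal N(0,\Sigma')$. Gaussian regression gives $\chi=\Phi A\chi+\xi$, where $\Phi=\Sigma'A^{\mathsf T}M^+$, the matrix $M^+$ is the pseudoinverse, and $\xi$ is independent of $A\chi$. The matrix $A\Phi=MM^+$ projects onto the range of $M$. Both $A\chi$ and $AF_t$ lie in that range almost surely. Therefore $A\xi=0$ and $A\Phi AF=AF$.

Charles draws a fresh copy of $\xi$ and computes
$$\Psi_0=\Phi AF+\sqrt b\,\xi-F,$$
which satisfies $A\Psi_0=0$. He rounds it to $\Psi\in\mathbb Z^{\mathcal S}$ with $A\Psi=0$ and bounded error. To do so, for each $x$ he rounds all entries but one, and lets the last entry balance the sum.

By the central limit theorem, $(F,F')/\sqrt b$ converges in law to a pair of independent Gaussian vectors, and $AF/\sqrt b$ converges to the law of $A\chi$. So $N'=\sum_tN_t+\Psi$ satisfies
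$$\frac{N'-kb\,p_{XY}}{\sqrt b}=\frac{\Phi AF}{\sqrt b}+\xi+\frac{F'}{\sqrt b}+o(1)\ \Longrightarrow\ \mathcal N(0,\Sigma'+\Gamma)=\mathcal N(0,k\Sigma).\tag{8}$$

*Realizing the shift.* Charles passes $\tilde X^m$ through $p_{Y|X}$ to get provisional outputs. Their count vector $N^\circ\sim\mathrm{Mult}(m,p_{XY})$ is independent of $(N',\Psi)$. If $N^\circ+\Psi\ge0$, he outputs a sequence whose count vector with $\tilde X^m$ is $N^\circ+\Psi$. Such a sequence exists because $A\Psi=0$. Otherwise he keeps the provisional outputs.

The entries of $N^\circ$ grow linearly in $n$, while $\Psi/\sqrt n$ is bounded in probability. The total count is therefore $N'+N^\circ$ with probability tending to one.

*Convergence in total variation.* For every $v\in\mathbb Z^{\mathcal S}$ with zero sum,
$$\|\mathrm{Law}(N^\circ+v)-\mathrm{Law}(N^\circ)\|\le c'|v|_1/\sqrt m,\tag{9}$$
where $c'$ depends only on $p_{XY}$. By the triangle inequality, it suffices to check this when $v$ moves one unit between two entries. Condition on all other entries. One of the two is then binomial, and its number of trials is at least a constant multiple of $m$ except with exponentially small probability. A unimodal law differs from its unit shift by its largest atom, which here is $O(m^{-1/2})$. This proves (9).

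Let $N^*\sim\mathrm{Mult}(kb,p_{XY})$. It has the same total as $N'$ and the same limit (8). By the Skorokhod representation theorem, the two can be coupled, independently of $N^\circ$, so that $|N'-N^*|_1/\sqrt m\to0$ in probability. By (9), the laws of $N'+N^\circ$ and $N^*+N^\circ$ differ by at most
$$\mathbb E\min\{1,\,c'|N'-N^*|_1/\sqrt m\}\to0.$$
The second law is $\mathrm{Mult}(n,p_{XY})$. ∎

## Appendix B: Proof of Theorem 2

Let $\sigma=\min_y\min\{P_0(y),P_1(y)\}\le\frac12$ and $\lambda_0=\sigma^3/3$. Note that $P_1\ge(1-\kappa)P_0$ and $1-\kappa\ge\sigma$.

### A. Achievability

If $p>\lambda_0$, the choice $k=1$, $W_j=X_j$ gives the triple $(h(p),h(p),0)$, which suffices for large $a$. Otherwise take any $k\ge1$ with $\lambda:=kp\le\lambda_0$.

**Step 1: The test PMF.** Let $Q$ be Bernoulli$(\zeta)$, where $\zeta=\kappa+3\lambda/\sigma^2\le1$. Let $U_j$ be constant, and let $W_j$ be $Q$ times the parity of $\mathbf X_j$. Then $Z$ is $Q$ times the parity of $(B_1,\dots,B_k)$.

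Let $\theta\le\lambda$ be the probability that $k-1$ independent Bernoulli$(p)$ bits have odd parity. The probability of $Z=1$ is $a_0=\zeta\theta$ given $B_i=0$, and $a_1=\zeta(1-\theta)$ given $B_i=1$. Define
$$g_0=P_0-\frac{\theta}{1-2\theta}(P_1-P_0),\qquad g_1=\frac{P_1-(1-a_1)g_0}{a_1}.$$
Both sum to one, and substitution gives
$$(1-a_0)g_0+a_0g_1=P_0,\qquad(1-a_1)g_0+a_1g_1=P_1.\tag{10}$$

Pointwise, $|g_0-P_0|\le2\lambda\le\sigma$, so $g_0$ is a PMF. Moreover,
$$(1-\zeta)g_0\le(1-\zeta)P_0+2\lambda\le P_1-3\lambda/\sigma+2\lambda.$$
Since $p\le\lambda$ and $\sigma\le\frac12$, it follows that
$$(1-\zeta)g_0(y)+2\lambda\le P_1(y)-p/\sigma\quad\text{for all }y.\tag{11}$$
As $1-a_1\le1-\zeta+\lambda$, this also shows that $g_1\ge0$.

If $Z=0$, draw the $k$ outputs independently from $g_0$. If $Z=1$, draw *one* symbol from $g_1$ and repeat it $k$ times. The block $\mathbf X_1$ is independent of $(\mathbf B,V,\mathbf Y)$, so (10) gives (M1).

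**Step 2: The variance condition.** Every function of $(X,Y)$ can be written as
$$f=f_0(Y)+Bf_1(Y)+(-1)^{X_1}f_2(B,Y).$$
The signs $(-1)^{X_1}$ are uniform, independent across positions, and independent of $(\mathbf B,V,\mathbf Y)$. The last term therefore adds exactly $k\,\mathbb Ef_2^2$ to both sides of (M2), and we may drop it. The right side is then at least
$$k\,\mathbb E\operatorname{Var}(Bf_1(Y)|Y)=\lambda\sum_yf_1(y)^2P_1(y)\Big(1-\frac{pP_1(y)}{p_Y(y)}\Big)\ge\lambda\sum_yf_1(y)^2\Big(P_1(y)-\frac p\sigma\Big).\tag{12}$$

The left side is the expected conditional variance of $\sum_iB_if_1(Y_i)$ given $(V,\mathbf Y)$. When $Q=0$, the bits $B_i$ remain IID under this conditioning. This case contributes at most $(1-\zeta)\lambda\sum_yg_0(y)f_1(y)^2$.

When $Q=1$, bound the conditional variance by the mean square error of the estimate $Zf_1(Y_1)$. Let $w=\sum_iB_i$. If $w$ is odd, all outputs are equal and the error is $(w-1)f_1(Y_1)$. If $w$ is even, the error is at most $w\max|f_1|$ in absolute value. In both cases its square is at most $2w(w-1)\max f_1^2$. Since $\mathbb E[w(w-1)]\le\lambda^2$, this case contributes at most $2\lambda^2\sum_yf_1(y)^2$.

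By (11), the two contributions together do not exceed the last expression in (12). This proves (M2).

**Step 3: The rates.** Each $W_j$ is a function of $(\mathbf X_j,Q)$. Hence $I_J=0$ and
$$\frac{\ell_j}k=\frac{H(Z|Q)}k\le\frac{\zeta h(\lambda)}k\le\zeta p\ln\frac e\lambda\le\kappa p\ln\frac1\lambda+p+\frac{3p}{\sigma^2}.$$

To bound $\Delta$, note that $(\mathbf X,Q)$ determines $Z$. The event $Z=1$ has probability at most $\lambda$, and on it the log ratio is at most $k\ln(1/\sigma)$. On $Z=0$, a position contributes at most $2\lambda/\sigma$ if $B_i=0$, and at most $\ln(1/\sigma)$ if $B_i=1$. So
$$\Delta/k\le(\lambda+p)\ln(1/\sigma)+2\lambda/\sigma\le4\lambda/\sigma.$$

Now choose $k=\lfloor\min\{\lambda_0,\,p+\sigma C/4\}/p\rfloor$. Then $4\lambda/\sigma\le C+4p/\sigma$ and $\lambda\ge(\sigma^3/8)\min\{1,p+C\}$. Taking $\rho_j=\ell_j$ proves part 1.

### B. Converse

Under the target law, $X_2^n$ is independent of $(B^n,Y^n)$. For any code, we can therefore fix a value of $X_2^n$ at which the conditional total variation error is no larger than the overall error. Given this value, Charles can generate Bob's message himself. What remains is a one-encoder code for the channel from $B$ to $Y$.

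By Cuff's converse [3, Theorem II.1], there is a finite variable $S$ with $B-S-Y$ such that
$$R_1\ge I(B;S),\qquad R_1+C\ge I(B,Y;S).$$
Put $u=R_1-I(B;S)\ge0$ and $\delta=p+C+u$. Then $I(S;Y|B)\le C+u$, and so $I(S;Y|B=0)\le2(C+u)$.

Let $y^*$ attain the minimum in the definition of $\kappa$, and set
$$t(s)=\Big(1-\frac{P(y^*|s)}{P_0(y^*)}\Big)^+\in[0,1].$$
Then $\mathbb E[t(S)|B=1]\ge\kappa$. Pinsker's inequality gives $D(P_{Y|S=s}\|P_0)\ge2\sigma^2t(s)^2$. Averaging given $B=0$ yields $\mathbb E[t^2|B=0]\le(C+u)/\sigma^2$, and thus $\mathbb Et^2\le\delta/\sigma^2$.

Suppose $\delta<1$, and let $\vartheta=\ln(1/\delta)$. Since $e^{\vartheta t}\le1+\vartheta t+t^2e^{\vartheta}$ and $\vartheta\sqrt\delta\le1$, we have $\mathbb Ee^{\vartheta t}\le3/\sigma^2$. The variational formula for relative entropy now gives
$$I(B;S)\ge pD(P_{S|B=1}\|P_S)\ge\kappa p\ln\frac1\delta-p\ln\frac3{\sigma^2}.$$
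This bound is trivially true when $\delta\ge1$. Finally, $\kappa p\ln\big(1+\frac u{p+C}\big)\le u$, so
$$R_1=u+I(B;S)\ge\kappa p\ln\frac1{p+C}-p\ln\frac3{\sigma^2}.$$
Also $R_1\ge I(B;Y)\ge pD(P_1\|p_Y)\ge2p(1-p)^2\tau^2\ge\tau^2p/2$. The same argument applies to $R_2$, which proves part 2.

For the final assertions, apply part 1 with $C/2$ in place of a fixed $C>0$, and with $C=0$. The matching lower bounds follow from part 2 and the inequality $C-2p\ln(1+C/p)\ge-p$. ∎

## Appendix C: Proof of Theorem 3

For the upper bound in part 1, take $W_j=X_j$ with $Q,U$ constant. For part 2, write $P_i=\tau P'_i+(1-\tau)P_c$ for $i=0,1$, with PMFs $P_0',P_1',P_c$. Take $Q\sim\text{Bernoulli}(\tau)$ and $W_j=QX_j$. Draw $Y$ from $P'_Z$ if $Q=1$, and from $P_c$ otherwise. The sum rates are $2h(p)$ and $2\tau h(p)$.

### A. Sums with a Small Entropy Increase

The lower bounds use an elementary relative of Tao's inverse theorems for entropy [15]. For PMFs $\alpha,\alpha'$ on a finite abelian group, let
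$$\varepsilon(\alpha,\alpha')=2H(\alpha*\alpha')-H(\alpha)-H(\alpha').$$
We write $\nu+g$ for the translate of a PMF $\nu$ by $g$.

**Lemma 3.** Let $\nu=\alpha*\alpha'$, $\varepsilon=\varepsilon(\alpha,\alpha')$ and $r>0$.

(a) Each of $\alpha,\alpha'$ is within $\sqrt\varepsilon$ of a translate of $\nu$.

(b) There is a set $E=E(\alpha,\alpha')$ with $\nu(E)\le8\varepsilon/r^2$ such that every $g$ satisfies $\|(\nu+g)-\nu\|\le2r$ or $(\nu+g)(E)\ge1-8\varepsilon/r^2$.

(c) For this set and every PMF $\alpha''$,
$$(\alpha*\alpha'')(E)\ge\|\alpha*\alpha''-\nu\|-2r-8\varepsilon/r^2-2\sqrt\varepsilon.$$

*Proof.* Let $d(P,P')=|\sqrt P-\sqrt{P'}|_2$ be the Hellinger distance, so that $\|P-P'\|\le d(P,P')\le\sqrt{D(P\|P')}$. Let $W\sim\alpha$ and $W'\sim\alpha'$ be independent. Put $f(w)=d(\alpha'+w,\nu)$ and $f'(w')=d(\alpha+w',\nu)$. Then
$$\mathbb Ef(W)^2+\mathbb Ef'(W')^2\le I(W;W+W')+I(W';W+W')=\varepsilon.$$
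Minimizers $w_0$ of $f$ and $w_0'$ of $f'$ give (a).

The function $|g|=d(\nu+g,\nu)$ is symmetric and subadditive. Convolution contracts $d$, so
$$|w-w_0|\le d(\alpha'+w,\alpha'+w_0)\le2f(w),$$
and likewise $|w'-w_0'|\le2f'(w')$. Hence $\mathbb E|W+W'-w_0-w_0'|^2\le8\varepsilon$.

Take $E=\{z:|z-w_0-w'_0|>r\}$. Markov's inequality bounds $\nu(E)$. If $|g|>2r$, translation by $g$ maps the complement of $E$ into $E$. This proves (b).

By (b), every translate $\nu'$ of $\nu$ satisfies $\nu'(E)\ge\|\nu'-\nu\|-2r-8\varepsilon/r^2$. By convexity, so does every mixture of translates. By (a), $\alpha*\alpha''$ is within $\sqrt\varepsilon$ of such a mixture. This proves (c). ∎

### B. The Lower Bounds

Consider a test PMF of order one. Let $\alpha_x$ be the law of $W_1$ given $(Q,U_1)$ and $X_1=x$. Let $\alpha'_x$ be the law of $W_2$ given $(Q,U_2)$ and $X_2=x$. Define them arbitrarily on null events, and put $\nu_{xx'}=\alpha_x*\alpha'_{x'}$. By (2), $R_1+R_2\ge\Lambda$, where
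$$\Lambda=I(X;U|Q)+\ell_1+\ell_2=I(X;U|Q)+2I(X;Z|U,Q)+\mathbb E\,\varepsilon(\alpha_{X_1},\alpha'_{X_2}).\tag{13}$$
The three terms on the right are nonnegative. It suffices to treat sequences with $p\to0$ and $\Lambda\le3p\ln(1/p)$. No estimate below depends on the auxiliary alphabets.

**Step 1: A common reference law.** Each $X_j$ is uniform and independent of $Q$, and $I(X_j;U_j|Q)\le\Lambda\to0$. By Pinsker's inequality, all four laws of $(Q,U)$ given $X$ are within $o(1)$ of
$$P^*=P_QP_{U_1|Q}P_{U_2|Q}.$$
The values $(0,0)$ and $(1,1)$ of $X$ each have probability at least $\frac14$, so
$$\mathbb E[\varepsilon(\alpha_x,\alpha'_x)\,|\,X=(x,x)]\le4\Lambda.\tag{14}$$
In particular, $\varepsilon(\alpha_x,\alpha'_x)\to0$ in $P^*$-probability. Define
$$t=\tfrac12\mathbb E^*\|\nu_{01}-\nu_{00}\|+\tfrac12\mathbb E^*\|\nu_{10}-\nu_{11}\|.$$
Since $Y$ is generated from $(Q,U,Z)$, data processing gives $t\ge\tau-o(1)$.

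**Step 2: A test with few false alarms.** Fix $r>0$, and let $\mathcal E$ be the event $Z\in E(\alpha_{X_1},\alpha'_{X_1})$. Lemma 3 and (14) give
$$P(\mathcal E)\le p+32\Lambda/r^2\le p^{1-o(1)},\qquad P(\mathcal E|B=1)\ge t-2r-o(1).$$
Consequently,
$$I(B;\mathbf 1_{\mathcal E})\ge p\Big(P(\mathcal E|B=1)\ln\frac1{P(\mathcal E)}-\ln2\Big)\ge(t-2r-o(1))\,p\ln\frac1p.$$

Let $O=(Q,U,X_1)$. By Step 1, its laws given $B=0$ and $B=1$ are at some distance $\gamma=o(1)$. A binary-input channel whose rows are at distance $\gamma$ is a degraded erasure channel with erasure probability $1-\gamma$. Thus $I(B;O)\le\gamma h(p)$, and
$$I(X;Z|U,Q)\ge I(B;Z|O)\ge I(B;\mathbf 1_{\mathcal E})-\gamma h(p).$$
Since $r$ is arbitrary, (13) yields
$$\Lambda\ge(2t-o(1))\,p\ln(1/p).\tag{15}$$
With $t\ge\tau-o(1)$, this proves part 2.

**Step 3: Time sharing forces $t\to1$.** Suppose now that $Q$ is independent of $(X,Y)$. Conditioning on any value of $Q$ gives a test PMF, and $\Lambda$ is the average of the conditional values. We may therefore assume that $Q$ is constant. Then $U_1$ and $U_2$ are independent under $P^*$. Write $\approx$ when a distance tends to zero in $P^*$-probability.

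Since $I(X;U,Z)\le\Lambda\to0$, Pinsker's inequality and Step 1 give $\nu_{00}\approx\nu_{11}$. Put $\nu=\nu_{00}$. By Lemma 3(a), each of $\alpha_0,\alpha_1,\alpha'_0,\alpha'_1$ is close to a translate of $\nu$. Hence there are group elements $g,g'$, depending on $U$, such that $\alpha_1\approx\alpha_0+g$ and $\alpha'_1\approx\alpha'_0+g'$. It follows that
$$\nu_{10}\approx\nu+g,\qquad\nu_{01}\approx\nu+g',\qquad\nu\approx\nu+g+g'.$$
The last relation gives $\|(\nu+g)-\nu\|\approx\|(\nu+g')-\nu\|=:\omega$. Therefore
$$\|\alpha_1-\alpha_0\|\approx\omega\approx\|\alpha'_1-\alpha'_0\|,\qquad t=\mathbb E^*\omega+o(1).$$

The distance $\|\alpha_1-\alpha_0\|$ depends only on $U_1$, and $\|\alpha'_1-\alpha'_0\|$ only on $U_2$. These are independent bounded variables whose difference tends to zero in probability, so both variances tend to zero. Hence $\omega\approx t$.

On the other hand, Lemma 3(b) shows, for every $r>0$, that
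$$\omega\le2r\qquad\text{or}\qquad\omega\ge1-16\,\varepsilon(\alpha_0,\alpha'_0)/r^2.$$
So $\min\{\omega,1-\omega\}\approx0$. As $t\ge\tau-o(1)$ and $\tau>0$, we conclude that $t\to1$. Inequality (15) now proves part 1, and no step involved $C$. ∎
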